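# Average Performance of Variable Selection Criteria in the Construction of Near-Optimal Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Miyakawa and Otsu proposed three criteria, activity $\Gamma_A$, entropy $\Gamma_H$ and discriminant $\Gamma_D$, that convert an $L$-variable decision table into a decision tree in $O(L^22^L)$ operations. They asked whether the performance of the criteria, relative to a tree with the fewest nodes, could be established by proof. We give asymptotic answers for completely specified tables with independent, identically distributed actions. Costs are expected numbers of nodes, and ties are broken by index.

With two actions, one of probability $\delta\to0$, where $\delta2^L\to\infty$, all three criteria exceed the optimum by the factor $1.3932\ldots$, which is the worst possible. With $K\le2^L$ equiprobable actions and $K\to\infty$, we determine the optimum up to $o(2^L/K)$. The criterion $\Gamma_A$ attains it to this accuracy, while $\Gamma_H$, $\Gamma_D$ and all other additive impurity criteria achieve exactly half of the optimal saving over the complete tree, to first order. Finally, we give an $O(L^22^L)$ method that is within a factor $1+o(1)$ of the optimum for every distribution of actions, provided that the expected number of rules without the most probable action tends to infinity.

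## 1. Introduction

A decision table assigns an action to each combination of $L$ binary properties. A decision tree for the table finds the action by testing properties one after another, and we measure it by its number of internal nodes. Dynamic programming finds a minimum tree in $O(L3^L)$ operations [ScS76, GLR99]. The variable selection method (VSM) is much cheaper. It chooses a test variable by some criterion, divides the table, and repeats on the two halves.

Miyakawa and Otsu [MiO90] introduced the criteria $\Gamma_A$, $\Gamma_H$ and $\Gamma_D$ for the VSM. They wanted to know how close each comes to the optimum and which is the best. They proved that $\Gamma_A$ has two of three desirable static properties, and that $\Gamma_H$ and $\Gamma_D$ have the third. For performance they relied on an experiment, which gave average ratios to the optimum of 1.03 for $\Gamma_A$ and 1.05 for the other two. They suggested that $\Gamma_H$ and $\Gamma_D$ fall behind because they use only frequencies of actions.

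Later work has concentrated on worst cases and on special functions. Activity is now usually called influence. Fiat and Pechyony [FiP04] showed that it gives minimum trees for threshold functions and read-once DNF formulas. Blanc, Lange and Tan [BLT20] showed that its tree can be exponentially larger than the optimum. They also proved a quasi-polynomial bound for approximate representation, a question pursued for product distributions in [MGBH26]. The smoothed analyses [BDM20, BLQT21] randomize the input distribution and keep the function fixed. Tables with few exceptional rules are closely related to tries, whose minimization was studied in the worst case in [CoS77, Com81]. We know of no earlier asymptotic comparison of these criteria with the optimum on random tables.

In this paper we make that comparison at the two extremes of the action distribution. We also introduce a criterion $\Gamma_*$, a tie-breaking rule for $\Gamma_A$, which has all three static properties. Table 1 gives the results. The *optimality coefficient* is the expected cost divided by the expected minimum cost, and
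$$c(p)=1-\sum_{i\ge1}2^{-i}\left(p^{2^i}+(1-p)^{2^i}\right),\qquad 1/c(1/2)=1.3932\ldots \tag{1}$$

**Table 1.** Optimality coefficients, with ties broken by index. The first two rows are limits.

| Random table | $\Gamma_A$ | $\Gamma_H$, $\Gamma_D$, Gini | $\Gamma_*$ |
|---|---|---|---|
| Two actions, one of probability $\delta\to0$; $\delta2^L\to\infty$ | $1/c(1/2)$ | $1/c(1/2)$ | $1$ |
| Two actions, one on $m$ random rules with bits of fixed bias $p$; $m\to\infty$, $\ln m=L^{o(1)}$ | $1/c(p)$ | $1/c(p)$ | $1$ |
| $K\le2^L$ equiprobable actions; $K\to\infty$ | $1+o(1/K)$ | $1+(1+o(1))\frac{\log_2K}{4K}$ | $1+o(1/K)$ |

The last row proves, for all large $K$, the pattern seen in the experiment: activity is better, and the other two coincide to first order. The first two rows show that none of the three criteria is always near-optimal on average. Indeed $c(p)\to0$ as $p\to0$, so their coefficients can be arbitrarily large.

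Near-optimality can nevertheless be achieved with the same number of operations. We combine $\Gamma_*$ with dynamic programming on the last $\log_2L$ variables. The coefficient then tends to 1 for every distribution of actions, as long as the expected number of rules without the most probable action tends to infinity (Theorem 4.7).

Several ideas are borrowed. Lemma 2.1 is the usual exponential maximal inequality, read as a bound on selection bias as in [RuZ16]. Applying it at all levels at once, in Lemma 4.9, follows the analysis of Derrida's generalized random energy model [Der85]. The power-of-two splitting rule in $\Gamma_*$ is classical for divide-and-conquer recurrences [HaG74, GlK76].

## 2. Definitions and Preliminaries

### 2.1. Subtables, pairs and schedules

A *table* is a map $f$ from $\{0,1\}^L$ to a finite set of actions. The points of $\{0,1\}^L$ are its *rules*. Fixing all but $k$ variables gives a subtable of *arity* $k$. We regard it as a $k$-table by listing its free variables in increasing order.

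An *$i$-pair* consists of two rules that differ only in variable $i$. It is *constant* if their actions agree and *active* otherwise. The *activity* $A_i$ is the number of active $i$-pairs. As in [MiO90], a variable is

- *nonessential* (nev) if none of its pairs is active;
- *totally essential* (tev) if all of its pairs are active;
- *quasi-decisive* (qdv) if exactly one of the two subtables it produces is constant.

The three static properties are to avoid a nev in a nonconstant table (*nev-free*), and to select a tev or a qdv when one exists (*tev-bound*, *qdv-bound*).

It is convenient to go on dividing constant subtables. A *schedule* is a complete binary tree of subtables, obtained by dividing until arity 0. The *level* of a node is its arity. The *cost* of a schedule is its number of nonconstant nodes. This is the number of internal nodes of the decision tree obtained by stopping at constant subtables. The least cost is $\mathrm{opt}(f)$. Each pair is *cut* at exactly one node, where its two rules are separated.

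A *method* is any map from tables to schedules. In particular, choosing an optimal schedule is a method. We write $|T_\Gamma|$ for the cost under $\Gamma$, and $\rho(\Gamma)=\mathbb E|T_\Gamma|/\mathbb E\,\mathrm{opt}$.

### 2.2. Random tables and the effect of selection

In a *random table* the actions of the rules are independent and identically distributed. The nodes of a schedule are not themselves random tables, because they were selected by looking at $f$. The next lemma limits this bias, uniformly in $L$.

Let $S_j$ be the set of ways to choose the variables at all nodes above level $j$. By concavity of the logarithm,
$$\ln|S_j|=\sum_{k=j+1}^L2^{L-k}\ln k\le2^{L-j}\ln(j+2). \tag{2}$$
Given a method and a function $\Phi$ of $j$-tables, let $\langle\Phi\rangle_j$ be the expected average of $\Phi$ over the nodes of level $j$. The symbol $\mathbb E\Phi$ refers to a random $j$-table.

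**Lemma 2.1.** *The following hold for a random table and any method.*

(a) *Suppose that $\ln\mathbb Ee^{Z_\tau}\le z$ for each fixed $\tau\in S_j$. Then the choice $\tau(f)$ of the method satisfies $\mathbb EZ_{\tau(f)}\le z+\ln|S_j|$.*

(b) $\langle\Phi\rangle_j\le\ln\mathbb Ee^{\Phi}+\ln(j+2)$.

(c) *If a property of $j$-tables has probability at most $\pi<1$, then the expected fraction of level-$j$ nodes having it is at most $\ln(2j+4)/\ln(1/\pi)$.*

*Proof.* Jensen's inequality gives $\exp(\mathbb EZ_{\tau(f)})\le\sum_\tau\mathbb Ee^{Z_\tau}$, which is (a). For fixed $\tau$ the level-$j$ nodes are independent random tables. So (b) follows from (a) and (2), with $Z_\tau$ the sum of $\Phi$ over these nodes. For (c), take $\Phi$ to be $\ln(1/\pi)$ times the indicator of the property, so that $\mathbb Ee^\Phi\le2$. □

We also use the Chernoff, McDiarmid and Efron–Stein inequalities in their standard forms [BLM13].

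## 3. Criteria for variable selection

Each criterion is applied to the current subtable. Remaining ties go to the variable of least index.

**Activity criterion $\Gamma_A$.** Select a variable with the largest $A_i$.

**Impurity criteria.** Let $N_a^{is}$ be the number of rules with action $a$ and $x_i=s$. An *(additive) impurity criterion* selects a variable with the least *score*
$$\Psi_i=\sum_a\psi(N_a^{i0},N_a^{i1}).$$
Here $\psi(m,n)$ is symmetric, vanishes when $mn=0$, and is strictly decreasing in $|m-n|$ when $m+n$ is fixed.

Each variable divides the rules into equal halves. After dropping terms that do not depend on $i$, the criteria $\Gamma_H$ and $\Gamma_D$ are therefore given by
$$\psi_H=(m+n)\log(m+n)-m\log m-n\log n,\qquad \psi_D=\frac{mn}{m+n}.$$
The Gini criterion is given by $\psi=mn$.

**Refined activity criterion $\Gamma_*$.** Let $P$ be the set of rules whose action is not the most frequent action of the subtable, and put $n=|P|$. Let $v_i$ be the size of the smaller of the two parts into which $i$ divides $P$. For $n\ge2$, let $2^h$ be the power of two in $(n/3,2n/3]$, and put $t(n)=\min(2^h,n-2^h)$. Note that $t(n)\ge n/3$. Among the variables of largest activity, select

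1. a qdv, if there is one;
2. otherwise, a variable with $v_i=t(n)$, if there is one;
3. otherwise, a variable with the largest $v_i$.

The *method $M_*$* uses $\Gamma_*$ above level $\lfloor\log_2L\rfloor$, and treats each subtable of that level optimally by dynamic programming.

**Lemma 3.1.** *The criterion $\Gamma_*$ is nev-free, tev-bound and qdv-bound. Both $\Gamma_*$ and $M_*$ require $O(L^22^L)$ operations, and $M_*$ never gives a higher cost than $\Gamma_*$.*

*Proof.* The first two properties follow from maximizing $A_i$. The third follows because every qdv has maximum activity [MiO90, Lemma 4.15].

A selection at level $k$ takes $O(k2^k)$ operations, which gives $O(L^22^L)$ in total. With $j=\lfloor\log_2L\rfloor$, the dynamic programs take $O(2^{L-j}j3^j)=O(L2^L)$ operations. They can only lower the cost. □

## 4. Performance of the criteria

### 4.1. Tables with few exceptional rules

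Consider a $k$-table in which all rules have a *default* action, except for a set $P$ of $N\ge1$ *exceptional* rules. Every nonconstant node contains an exceptional rule, so every schedule costs at most $Nk$.

The *cluster* of a node is the set of its exceptional rules. A node *branches* if both children have nonempty clusters. The $N-1$ branching clusters are the internal nodes of a binary tree with leaf set $P$. Let $w(C)$ be the number of variables that are constant on $C$.

**Lemma 4.1.** *Suppose that no two exceptional rules form a pair. Then a schedule has cost*
$$k+\sum_C\bigl(\mathrm{level}(C)-1\bigr)\ \ge\ Nk-(N-1)-\sum_Cw(C),$$
*where the sums run over the branching nodes. Equality holds if no branching node has a free variable that is constant on its cluster.*

*Proof.* A node of positive arity is nonconstant exactly when its cluster is nonempty. At level $h$, the number of such nodes is one more than the number of branching nodes above level $h$. Summing over $h=1,\dots,k$ gives the left side. The $k-w(C)$ variables that are not constant on $C$ must still be free at its node, and the rest follows. □

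Fix $0<p<1$. Put $\gamma(x)=p^x+(1-p)^x$ and $\alpha=1-c(p)=\sum_{i\ge1}2^{-i}\gamma(2^i)$. For a binary tree, let $W$ be the sum of $\gamma(r)$ over its internal nodes, where $r$ is the number of leaves below the node.

**Lemma 4.2.** *Every binary tree with $n$ leaves has $W\le\alpha n$. If each internal node with $r$ leaves has a child with $t(r)$ leaves, then $W\ge\alpha n-O(\log 2n)$.*

*Proof.* The function $\beta(x)=\sum_{i\ge1}2^{-i}\gamma(2^ix)$ is convex. It satisfies $\beta(1)=\alpha$ and $2\beta(x/2)=\gamma(x)+\beta(x)$. We claim that $\alpha n-W\ge\beta(n)$. This holds for $n=1$. If the subtrees of the root have $n_1$ and $n_2$ leaves, induction gives
$$\alpha n-W\ge\beta(n_1)+\beta(n_2)-\gamma(n)\ge2\beta(n/2)-\gamma(n)=\beta(n).$$

A complete tree gives equality, so its deficit $\alpha n-W$ is at most 1. Under the second hypothesis, one subtree of the root is complete and the other has fewer than $2n/3$ leaves. Iterating bounds the deficit by $O(\log2n)$. □

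**Example 4.3.** Take $p=1/2$ and four leaves. The complete tree has $W=9/8$, while splitting off one leaf at a time gives $W=7/8$. For random rules, $W$ measures the tests that the rules share. An impurity criterion prefers uneven splits, and so chooses the worse shape.

**Lemma 4.4.** *Let $P$ consist of $N$ random rules whose bits are independent and equal to 1 with probability $p$. Let $k,N\to\infty$ with $\ln N=k^{o(1)}$, and fix $\varepsilon>0$. With probability $1-k^{-\omega(1)}$ the following hold, whatever the exceptional actions are.*

(i) *Every schedule costs at least $(c(p)-\varepsilon)Nk$, and $\Gamma_*$ costs at most $(c(p)+\varepsilon)Nk$.*

(ii) *$\Gamma_A$ costs at least $(1-\varepsilon)Nk$.*

(iii) *If there are two actions, every impurity criterion costs at least $(1-\varepsilon)Nk$.*

*Proof.* Fix a large integer $R$, and then a small $\eta\le1/4$. Put $\bar p=\max(p,1-p)$ and $n_0=\ln k/\ln(1/\bar p)$. Consider the following events.

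- **(E1)** For each $C\subseteq P$ with $|C|\le3R$, we have $|w(C)/k-\gamma(|C|)|\le1/R$ if $C\neq\emptyset$, and each 0/1 pattern on $C$ is realized by some variable. Any two rules of $P$ differ in at least two of the first $\eta k$ variables.
- **(E2)** For each $C\subseteq P$ with $2\le|C|\le(1-\eta)n_0$, some variable separates exactly one rule from the rest of $C$.

For a given $C$, the conditions of (E1) fail with probability $e^{-\Omega(k)}$. A given variable works in (E2) with probability at least $(1-\bar p)k^{-1+\eta}$. There are $\exp(k^{o(1)})$ sets to consider. So both events hold with probability $1-\exp(-\Omega(k^\eta))$, and we assume them.

Put $\xi=\gamma(3R)+1/R$. Since $w$ and $\gamma$ are decreasing, $|w(C)/k-\gamma(|C|)|\le\xi$ for every nonempty $C\subseteq P$. Lemmas 4.1 and 4.2 now show that every schedule costs at least $(c(p)-\xi)Nk-N$.

In a node with cluster $C$, every free variable has activity $|C|$. Hence $\Gamma_A$ takes the variables in order of index. By (E1), all its branching occurs in the first $\eta k$ steps, and Lemma 4.1 gives (ii).

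Next consider $\Gamma_*$. A node with $|C|\ge2$ has arity $\Omega(k)$, so the default action is the most frequent there. Its qdvs are exactly the free variables that are constant on $C$. Thus equality holds in Lemma 4.1.

By (E1), a branching cluster of size $n\le3R$ is split with smaller part $t(n)$. A larger cluster is split into parts of size at least $R$, because $t(n)\ge n/3$ and some variable halves any given subset of size $2R$. The maximal clusters of size at most $3R$ therefore have size at least $R$, and they partition $P$. Lemma 4.2 gives $W\ge\alpha N-O(N\log R/R)$. The cost is thus at most $(c(p)+\xi+O(\log R/R))Nk$, which proves (i) for large $R$.

It remains to prove (iii). Call a cluster *small* if its size is at most $(1-\eta)n_0$, *large* if its size is at least $(1+\eta)n_0$, and *medium* otherwise. Put $s=\lceil\eta N\rceil$. We first show that, with probability $1-k^{-\omega(1)}$, no schedule has $s$ large nodes.

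Call a node *lopsided* if one of its children has at most $\sqrt{\ln k}$ exceptional rules. A schedule has at most $N/\sqrt{\ln k}$ nodes that are not lopsided. So if it has $s$ large nodes, it has a subtree at the root consisting of $s$ large nodes, at least $(1-\eta/8)s$ of them lopsided. There are at most $(8k)^s$ choices for the shape of this subtree, its variables, and its lopsided nodes.

Fix such a choice and expose the bits from the root downwards. Each node reads fresh bits. A large node with $n$ exceptional rules is lopsided with conditional probability at most
$$2(n+1)^{\sqrt{\ln k}}\,\bar p^{\,n}\le k^{-1-\eta/2}.$$
The total probability is at most $(8k^{-\eta/4})^s=k^{-\omega(1)}$, as claimed.

A medium cluster cannot split into two medium clusters. So the medium branching nodes within a maximal medium cluster form a chain of length at most $2\eta n_0+1$. There are at most $N/((1-\eta)n_0)$ maximal medium clusters, and hence at most $3\eta N$ medium branching nodes. It follows that there are at most $1+4\eta N\le5\eta N$ maximal small clusters.

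With two actions, $|N_a^{i0}-N_a^{i1}|$ is the same for both actions. An impurity criterion therefore selects a variable that divides the cluster as unevenly as possible. Thus equality holds in Lemma 4.1, and by (E2) each small branching node splits off a single rule. Consequently at most $5\eta RN$ branching clusters have size at most $R$, and
$$\sum_Cw(C)\le\bigl(5\eta R+\gamma(R)+\xi\bigr)Nk.$$
This gives (iii) for large $R$ and small $\eta$. □

**Theorem 4.5.** *Consider either of the following models.*

(a) *The exceptional rules are $m$ random rules whose bits are independent and equal to 1 with fixed probability $p\in(0,1)$, where $m\to\infty$ and $\ln m=L^{o(1)}$. Put $U=mL$.*

(b) *In a random table, the default action has probability $1-\delta$, where $\delta\to0$ and $m=\delta2^L\to\infty$. Put $p=1/2$ and $U=m\log_2(1/\delta)$.*

*Then*
$$\mathbb E\,\mathrm{opt}\sim\mathbb E|T_{\Gamma_*}|\sim c(p)\,U,\qquad \mathbb E|T_{\Gamma_A}|\sim U.$$
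*If there are two actions, every impurity criterion also has expected cost $\sim U$. No method has expected cost above $(1+o(1))U$.*

*Proof.* Model (a) follows from Lemma 4.4 and the bound $mL$ on every cost.

For (b), put $\kappa=\log_2(1/\delta)$, $j=\min(L,\lceil\kappa+\log_2\kappa\rceil)$ and $\nu=\delta2^j$. Then $j\sim\kappa$, $\nu\to\infty$ and $\nu\le2\kappa$. There are fewer than $2^{L-j}=m/\nu=o(m)$ nodes above level $j$. Each exceptional rule adds at most $j$ to the remaining cost. This proves the last assertion.

Call a $j$-table *regular* if it has $N\in[(1-\varepsilon)\nu,(1+\varepsilon)\nu]$ exceptional rules and satisfies the conclusions of Lemma 4.4. Given $N$, the exceptional rules are within total variation distance $N^22^{-j}$ of independent uniform rules.

If $j=L$, the table is regular with probability $1-o(1)$. If $j<L$, then $\nu\ge\kappa$, so a random $j$-table is irregular with probability $j^{-\omega(1)}$, and Lemma 2.1(c) applies. In both cases, for any method, the expected fraction of irregular nodes at level $j$ is $o(1)$.

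The regular nodes therefore contain at least $(1-\varepsilon-o(1))m$ exceptional rules in expectation. The other nodes contain at most $(\varepsilon+o(1))m$, and contribute at most $(\varepsilon+o(1))mj$ to the expected cost. Sum the estimates of Lemma 4.4 over the regular nodes and let $\varepsilon\to0$. □

### 4.2. Arbitrary action distributions

**Lemma 4.6.** *Let $o_j$ be the expected minimum cost of a random $j$-table, and put $e_j=j\sqrt{2^j\ln(j+2)}$. Every method satisfies $|\langle\mathrm{opt}\rangle_j-o_j|\le e_j$.*

*Proof.* Changing one action changes the cost of any schedule by at most $j$, and hence changes $\mathrm{opt}$ by at most $j$. McDiarmid's inequality gives $\ln\mathbb Ee^{\theta(\mathrm{opt}-o_j)}\le\theta^2j^22^j/8$. Apply Lemma 2.1(b) with $\theta=\pm\sqrt{8\ln(j+2)/(j^22^j)}$. □

**Theorem 4.7.** *Consider any sequence of random tables, with arbitrary numbers and distributions of actions. Let $1-\delta$ be the largest probability of an action, and suppose that $\delta2^L\to\infty$. Then $\rho(M_*)\to1$.*

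*Proof.* We may pass to subsequences. If $\delta<L^{-1/4}$, the result follows from Theorem 4.5(b) and Lemma 3.1.

Suppose that $\delta\ge L^{-1/4}$, and put $j=\lfloor\log_2L\rfloor$. Apply Lemma 4.6 to $M_*$ and to an optimal method:
$$\mathbb E|T_{M_*}|\le2^{L-j}(1+o_j+e_j),\qquad \mathbb E\,\mathrm{opt}\ge2^{L-j}(o_j-e_j).$$
The two bounds differ by $2^LL^{-1/2+o(1)}$.

Now put $h=\lceil\frac13\log_2L\rceil$. A random $h$-table is constant with probability at most $(1-\delta)^{2^h-1}\le\exp(1-L^{1/12})$. By Lemma 2.1(c), an expected fraction $1-o(1)$ of the level-$h$ nodes of an optimal schedule is nonconstant. So $\mathbb E\,\mathrm{opt}=\Omega(2^LL^{-1/3})$, and the theorem follows. □

### 4.3. Many actions: the optimum and the activity criterion

For the rest of Section 4 there are $K$ equiprobable actions, with $K\to\infty$. All estimates are uniform in $L\ge\log_2K$. The *saving* of a schedule is $2^L-1$ minus its cost, that is, its number of constant nodes of positive arity. Put
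$$\kappa=\log_2K,\qquad\Lambda=\ln\kappa,\qquad\lambda_k=2^{k-1}/K,\qquad u=2^{L-1}/K=2^{L-k}\lambda_k.$$

Given a method, let $Q_k$ be the number of constant pairs cut at level $k$, and put $y_k=\mathbb EQ_k/u$. Every pair is cut once, so $\sum_{k=1}^Ly_k=L$. Also, $Q_1$ is the number of constant nodes at level 1.

The function $G(z)=1-z+z\ln z$ is decreasing on $[0,1]$, and $(1-z)^2/2\le G(z)\le(1-z)^2$ there. Put $\varphi(x)=0$ for $x\le1$. For $x>1$, define $\varphi(x)\in(0,1)$ by $G(\varphi(x))=1/x$. Then $\varphi$ is continuous and nondecreasing, and $1-\varphi(x)\le\sqrt{2/x}$. Put $\varphi_k=\varphi(\lambda_k/\Lambda)$ and
$$\ell=\sum_{k=1}^L(1-\varphi_k)=\min(L,\ \kappa+\log_2\Lambda)+O(1)\sim\kappa. \tag{3}$$

We use the Poisson approximation of [AGG89, Theorem 2]. Suppose that each indicator $X_e$ is independent of the family of indicators outside a neighborhood $B_e\ni e$. Then the whole family is within total variation distance
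$$2\sum_e\sum_{e'\in B_e}\mathbb EX_e\,\mathbb EX_{e'}+2\sum_e\sum_{e'\in B_e\setminus\{e\}}\mathbb EX_eX_{e'}$$
of independent Poisson variables with the same means. For pairs, take $B_e$ to consist of the pairs that meet $e$. The bound is at most $8k^2\lambda_k/K$, which gives the following for large $K$.

**(P)** *For $k\le1.1\kappa$, the indicators of the constant pairs of a random $k$-table are within total variation distance $K^{-1/2}$ of independent Poisson variables of mean $1/K$.*

**Lemma 4.8.** *Put $J=\lceil10\kappa\rceil$. Let $2\le k\le\min(L,1.1\kappa)$, and let $\Phi$ be a function of $k$-tables with values in $[0,2^k]$. For large $K$, every method satisfies*
$$\langle\Phi\rangle_k\le2\binom Jk\mathbb E\Phi+K^{-2}.$$
*Moreover, its expected saving is $u(y_1+o(1))$.*

*Proof.* If $L\le J$, bound the sum of $\Phi$ over the level-$k$ nodes by its sum over all $k$-subtables.

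Suppose that $L>J$. For a set $F$ of $k$ variables of a $J$-table, let $\Phi_F$ be the sum of $\Phi$ over the $2^{J-k}$ subtables with free set $F$. These are independent, and $e^x\le1+2x$ on $[0,1]$. So Lemma 2.1(b), applied to $2^{-k}\Phi_F$, gives
$$\langle\Phi_F\rangle_J\le2^{J-k+1}\mathbb E\Phi+2^k\ln(J+2).$$
Now $\langle\Phi\rangle_k\le2^{k-J}\sum_F\langle\Phi_F\rangle_J$. The first assertion follows from $\binom Jk\le K^{5.2}$ and $2^{2k-J}\le K^{-7.8}$.

A random 2-table is constant with probability $K^{-3}$. So the expected number of constant nodes at level 2 is $O(2^LK^{-2})=o(u)$. Each higher level has at most half as many constant nodes as the level below it. This proves the second assertion. □

Fix a large constant $B$. Call a level *critical* if $\Lambda<\lambda_k\le B\Lambda$, and *high* if $\lambda_k>B\Lambda$.

**Lemma 4.9.** *For every method and large $K$,*
$$\sum_{k\ \mathrm{high}}\bigl(|1-y_k|+1-\varphi_k\bigr)=O(B^{-1/2}), \tag{4}$$
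*and*
$$\sum_{k:\ \lambda_k>\Lambda}y_k\ \ge\ \sum_k\varphi_k-o(1). \tag{5}$$

*Proof.* For a fixed schedule, the pairs cut at level $k$ are disjoint, so $Q_k$ is binomial with mean $u$. Put $b_k=\ln(k+1)/\lambda_k$. Lemma 2.1(a), applied on $S_{k-1}$, gives
$$\theta y_k\le e^\theta-1+2b_k$$
for all real $\theta$. When $b_k\le1$, the choices $\theta=\pm\sqrt{b_k}$ give $|1-y_k|\le3\sqrt{b_k}$. On the high levels, $b_k$ starts at no more than $2/B$ and decreases by a factor at most $0.6$ at each step. Together with $1-\varphi(x)\le\sqrt{2/x}$, this proves (4).

Suppose that there are critical levels, say $k_1,\dots,k_2$, and put $\theta_k=-\ln\varphi_k$. For a critical level $j$, consider
$$Z=-\sum_{k=j}^{k_2}\theta_kQ_k$$
for a fixed choice in $S_{j-1}$. The expectation of $e^Z$ factors over the nodes of level $k_2$. For Poisson variables, each factor would be
$$\exp\Bigl(-\lambda_{k_2}\sum_{k=j}^{k_2}(1-\varphi_k)\Bigr)\ge\kappa^{-O_B(1)}.$$
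By (P), the true factor is at most twice this. Lemma 2.1(a) and the equality in (2) give
$$-\sum_{k=j}^{k_2}\theta_ky_k\le-\sum_{k=j}^{k_2}(1-\varphi_k)+\frac{\ln2}{\lambda_{k_2}}+\sum_{k=j}^L\frac{\ln k}{\lambda_k}.$$

The high levels contribute $O(1/B)$ to the last sum. On the critical levels, $\ln k=\Lambda+o(1)$ and $\Lambda/\lambda_k=1-\varphi_k-\theta_k\varphi_k$. Hence
$$\sum_{k=j}^{k_2}\theta_k(\varphi_k-y_k)\le O(1/B)+o(1).$$

Multiply by $1/\theta_j-1/\theta_{j-1}\ge0$, reading $1/\theta_{k_1-1}$ as 0, and sum over $j$. Since $\theta_{k_2}\ge1-\varphi_{k_2}\ge B^{-1/2}$, we obtain
$$\sum_{k=k_1}^{k_2}(\varphi_k-y_k)\le O(B^{-1/2})+o(1).$$
Combine this with (4), and let $B\to\infty$ after $K\to\infty$. □

**Lemma 4.10.** *A method that always selects a variable of largest activity satisfies $\sum_{k\ge2}y_k\le\sum_k\varphi_k+o(1)$.*

*Proof.* By (4), it suffices to consider the levels $k\ge2$ that are not high. Let $I_i$ be the number of constant $i$-pairs of a $k$-table, and put $I=\min_iI_i$. Then $y_k=\langle I\rangle_k/\lambda_k$.

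Pairs belonging to distinct variables form a forest, because a cycle in the cube uses each variable an even number of times. Such pairs are therefore constant independently, and
$$\mathbb EI^k\le\mathbb E\prod_iI_i=\lambda_k^k.$$
Put $t=\max(1,128\lambda_k)$. Then $\mathbb E[I\,\mathbf 1_{I\ge t}]\le\lambda_k\min(\lambda_k,1/128)^{k-1}$. By Lemma 4.8, the nodes with $I\ge t$ contribute at most
$$2\binom Jk\min(\lambda_k,1/128)^{k-1}+1/K$$
to $y_k$.

This contribution is $O(J^2K^{-1/2})$. For $k\le\kappa/2$, use $\binom Jk\le J^k$ and $\lambda_k\le K^{-1/2}$. For $k>\kappa/2$, use $\binom Jk\le55^k$. The sum over the $O(\kappa)$ levels is thus $o(1)$. This accounts completely for the levels with $\lambda_k\le1/128$.

There remain $O_B(\log\Lambda)$ levels, all with $k\sim\kappa$, and on them only the nodes with $I<128\lambda_k$. Fix $0<\eta<1$ and put
$$z_k=\varphi\bigl((1+\eta)\lambda_k/\Lambda\bigr),\qquad n_k=\lceil z_k\lambda_k\rceil.$$
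A Poisson variable of mean $\lambda_k$ equals $n_k$ with probability at least
$$e^{-\Lambda/(1+\eta)}\big/\bigl(e\sqrt{B\Lambda}\bigr).$$
If $z_k=0$, this holds because $\lambda_k\le\Lambda/(1+\eta)$. Otherwise $1\le n_k\le\lambda_k$ for large $K$. The bound $n!\le e\sqrt n\,(n/e)^n$ shows that the probability is at least $e^{-\lambda_kG(n_k/\lambda_k)}/(e\sqrt{n_k})$, and $\lambda_kG(n_k/\lambda_k)\le\lambda_kG(z_k)=\Lambda/(1+\eta)$.

Since $e^\Lambda=\kappa$, property (P) gives $\Pr[I>n_k]\le2\exp(-\kappa^{\eta/2})$. By Lemma 2.1(c), the expected fraction of nodes with $I>n_k$ is $O(\Lambda\kappa^{-\eta/2})$. The remaining contribution to $y_k$ is therefore at most
$$n_k/\lambda_k+O(\Lambda\kappa^{-\eta/2}).$$

We have $n_k/\lambda_k\le z_k+2/\Lambda$, and $n_k=0$ on all but $O_B(1)$ levels. So the levels that are not high contribute at most $\sum z_k+o(1)$ in total. Now let $\eta\to0$, using the uniform continuity of $\varphi$ on $[0,2B]$, and then let $B\to\infty$. □

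From Lemmas 4.8–4.10 and $y_1=L-\sum_{k\ge2}y_k$, we obtain the following.

**Theorem 4.11.** *For $K\le2^L$ equiprobable actions and $K\to\infty$,*
$$\mathbb E\,\mathrm{opt}=2^L-1-\frac{2^{L-1}}K\bigl(\ell+o(1)\bigr),$$
*where $\ell$ is given by (3). The same formula gives the expected cost of $\Gamma_A$ under any tie-breaking rule. In particular, $\Gamma_A$, $\Gamma_*$ and $M_*$ all have optimality coefficient $1+o(1/K)$.*

### 4.4. Many actions: impurity criteria

An impurity criterion favors keeping equal actions together, whether or not their rules form a pair. Above level $\kappa/2$, coincidences between distant rules determine its choice. Below that level, a constant pair is usually the only coincidence in its node, and the criterion protects it. We show that a constant pair survives the levels from $\kappa$ to $\kappa/2$ about half of the time.

Fix an impurity criterion, scaled so that $\psi(1,1)=1$, and fix $0<\varepsilon<1/20$. Put
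$$j=\lfloor\kappa-\tfrac12\log_2\kappa\rfloor,\qquad\mu=j\lambda_j=\Theta(\sqrt\kappa),\qquad r=\lfloor\kappa^{1/4}\rfloor,$$
$$k_+=\lceil(\tfrac12+\varepsilon)\kappa\rceil,\qquad k_-=\lfloor(\tfrac12-2\varepsilon)\kappa\rfloor.$$

A subtable is *bad* in either of two cases:

- its arity lies in $(k_+,j]$, and two of its variables have scores differing by at most $r$;
- its arity is $k_+$, and more than $K^{\varepsilon/2-1}4^{k_+}$ of its two-element sets of rules have equal actions.

**Lemma 4.12.** *Let $k_+\le k\le j$. Except with probability $O(K^{-\varepsilon})$, the number $D$ of actions occurring exactly twice in a random $k$-table is $(1+o(1))4^k/(2K)$. For large $K$, the table is bad with probability at most $K^{-\varepsilon/2}$.*

*Proof.* Put $n=2^k$, so that $n=o(K)$ and $n^2/K\ge K^{2\varepsilon}$. We have $\mathbb ED\sim n^2/(2K)$. Resampling one action changes $D$ by at most 2, and does so with probability at most $2n/K$. The Efron–Stein inequality gives $\mathrm{Var}\,D\le4n^2/K$. Chebyshev's inequality, with deviation $K^{-\varepsilon/2}\mathbb ED$, proves the first assertion.

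For $k=k_+$, the second assertion is Markov's inequality. Suppose that $k>k_+$, and fix two variables $i,l$. Condition on the multiplicities of all actions, with $D$ as above. The table is then a uniformly random arrangement.

Group the twice-occurring actions two by two, in a fixed order. Call a group $(a,b)$ *switchable* if its four rules lie one in each quadrant of $(x_i,x_l)$, with $a$ in quadrant $(0,0)$ and $b$ in quadrant $(1,1)$. Place the groups one after another. Since $2D=o(n)$, each is switchable with conditional probability at least $5^{-4}$. So there are $\Omega(D)$ switchable groups, except with probability $e^{-\Omega(D)}$.

In a switchable group, exchange the actions of the rules in quadrants $(0,1)$ and $(1,0)$. This operation preserves the distribution and the set of switchable groups. It changes the contribution of the group to $\Psi_i-\Psi_l$ from $2$ to $-2$, or conversely.

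On an orbit of these exchanges, $\Psi_i-\Psi_l$ is therefore a constant plus a sum of $\Omega(D)$ independent uniform terms $\pm2$. It lies in $[-r,r]$ with probability $O(r/\sqrt D)=O(rK^{-\varepsilon})$. A union bound over $i,l$ completes the proof. □

In the schedule of the criterion on a $j$-table, call a rule *good* if its path meets no bad node and the actions in its level-$k_-$ node are pairwise distinct.

**Lemma 4.13.** *With probability at least $1-2K^{-\varepsilon/4}$, a fraction $1-o(1)$ of the rules of a random $j$-table is good.*

*Proof.* Put $h=\lfloor\varepsilon\ln K/(4\ln2j)\rfloor=\Theta(\kappa/\ln\kappa)$. Call a $k$-table *exposed* if it has a bad subtable of arity greater than $k-h$, possibly itself. It has at most $(2j)^h\le K^{\varepsilon/4}$ subtables of these arities. So it is exposed with probability at most $\pi=K^{-\varepsilon/4}$.

A path that meets a bad node also meets an exposed node at one of the $O(\ln\kappa)$ levels $j,j-h,j-2h,\dots$. The root is exposed with probability at most $\pi$. Each of the other levels in this list has $n\ge2^h$ nodes, and by (2) there are at most $(j+2)^n$ choices above it.

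Put $\zeta=\ln(4j+8)/\ln(1/\pi)=O(\ln\kappa/\kappa)$. The probability that some choice gives at least $\zeta n$ exposed nodes on that level is at most
$$(j+2)^n2^n\pi^{\zeta n}=2^{-n}.$$
Thus, with probability at least $1-2\pi$, only a fraction $O(\ln^2\kappa/\kappa)$ of the paths meets a bad node.

Finally, consider a level-$k_+$ node that is not bad. The fraction of its level-$k_-$ descendants containing a repeated action is at most $K^{\varepsilon/2-1}2^{k_++k_-}\le2K^{-\varepsilon/2}$. □

Call a constant pair of a $j$-table *private* if its action occurs nowhere else in that table. Let $X$ count the private pairs that the criterion cuts at level 1, and let $Y$ count the other private pairs.

**Lemma 4.14.** *With probability $1-\kappa^{-\omega(1)}$, both $X$ and $Y$ are at least $(\frac12-6\varepsilon)\mu$.*

*Proof.* Condition on the multiplicities, with $D$ as in Lemma 4.12, and place the twice-occurring actions one at a time. At each step, at least $j(2^{j-1}-2D)$ pairs are unused. The action therefore lands on a pair with conditional probability at least $(1-o(1))j2^{-j}$. Since $Dj2^{-j}\sim\mu$, Chernoff's bound gives
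$$X+Y\ge(1-\varepsilon)\mu$$
with probability $1-\kappa^{-\omega(1)}$. It suffices to show that neither $X$ nor $Y$ exceeds $(\frac12+5\varepsilon)\mu$.

Let $f$ be a random $j$-table. Independently of $f$ and of one another, choose $r$ uniform ordered pairs $e_t=(x_t,x'_t)$. Call the choice *admissible* if these $2r$ rules are distinct and each has an action that occurs only once in $f$. In that case, form $f'$ by giving each $x'_t$ the action of $x_t$.

A table in which $e_1,\dots,e_r$ are distinct private pairs arises in this way from at least $(K-2^j)^r$ tables $f$. There are $j2^{j-1}$ unordered pairs. Writing $(X)_r$ for the falling factorial, we get
$$\mathbb E(X)_r\le\Bigl(\frac{j2^{j-1}}{K-2^j}\Bigr)^r\Pr[\text{admissible, and each }e_t\text{ is cut at level 1 in }f']. \tag{6}$$
The corresponding inequality holds for $Y$, with “above level 1” in place of “at level 1”.

In any subtable, passing from $f$ to $f'$ raises the score of a variable $d$ by the number of $d$-pairs $e_t$ that the subtable contains. This increase lies between 0 and $r$. So if $x_t$ is good for $f$, its path down to level $k_+$ is unchanged. We consider two types of ordered pairs, both defined from the schedule of $f$.

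*Type 1: $x_t$ is good and $e_t$ is cut above level $k_+$.* Such a pair is cut at the same node in $f'$.

*Type 2: $x_t$ is good and $e_t$ is cut at level at most $k_-$.* Let $d$ be the variable of $e_t$, and suppose that no other $x_{t'}$ lies in the level-$k_+$ node of $x_t$. Inside this node only the score of $d$ is raised. The criterion did not select $d$ on the path above level $k_-$, so that part of the path is also unchanged. From level $k_-$ onwards, $d$ has score 1 and every other variable has score 0. Hence $e_t$ is cut at level 1 in $f'$.

Among the $j$ pairs at a given rule, exactly one is cut at each level. So if $f$ satisfies Lemma 4.13, each type makes up at least a fraction $\frac12-3\varepsilon$ of all ordered pairs. Two of the $x_t$ share a level-$k_+$ node with probability at most $r^22^{k_+-j}\le K^{-1/4}$.

The event in (6) requires that no $e_t$ have Type 1. Apart from such sharing, the corresponding event for $Y$ requires that none have Type 2. Both probabilities are therefore at most
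$$(\tfrac12+3\varepsilon)^r+3K^{-\varepsilon/4}\le2(\tfrac12+3\varepsilon)^r.$$

We have $j2^{j-1}/(K-2^j)\sim\mu$ and $r=o(\mu)$. Markov's inequality, applied to $(X)_r$ and $(Y)_r$, shows that each of $X,Y$ exceeds $(\frac12+5\varepsilon)\mu$ with probability at most $2(1+\varepsilon)^{-r}=\kappa^{-\omega(1)}$. □

**Theorem 4.15.** *For $K\le2^L$ equiprobable actions and $K\to\infty$, every additive impurity criterion $\Gamma$, with ties broken by index, has expected saving*
$$\bigl(\tfrac12+o(1)\bigr)\frac{2^{L-1}\log_2K}{K}.$$
*This is asymptotically half of the optimal saving, and*
$$\rho(\Gamma)=1+(1+o(1))\frac{\log_2K}{4K}.$$

*Proof.* By Lemma 2.1(c), an expected fraction $1-o(1)$ of the level-$j$ nodes satisfies the conclusion of Lemma 4.14. Since $2^{L-j}\mu=ju$, both $y_1$ and $\sum_{k=2}^jy_k$ are at least $(\frac12-6\varepsilon-o(1))j$.

On the other hand, (5) gives $\sum_{k=1}^jy_k\le\ell+o(1)\sim j$. Letting $\varepsilon\to0$, we find $y_1\sim\kappa/2$. Lemma 4.8 and Theorem 4.11 complete the proof. □

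## 5. Discussions and Conclusions

We have determined the asymptotic optimality coefficients of the three criteria of [MiO90] at both extremes of the action distribution.

With many equiprobable actions, the explanation suggested in [MiO90] is correct. Every additive impurity criterion loses half of the optimal saving, so changing the impurity function does not help. Activity loses a vanishing fraction. In this case the saving is itself a small part of the tree, and all coefficients tend to 1 as $K\to\infty$.

With few exceptional rules, the loss is of the same order as the tree. Activity cannot distinguish between the variables. Impurity criteria take the quasi-decisive variables first, as they should, but then divide the exceptional rules as unevenly as possible. Almost no tests remain shared. The criterion $\Gamma_*$ corrects this, and with a short dynamic program it becomes asymptotically optimal throughout the range of Theorem 4.7.

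The estimates are uniform in $L$, so they also concern fixed distributions. For every sufficiently large $K$ and all $L\ge\log_2K$, activity is strictly better on average than entropy and the discriminant. For two actions, every sufficiently small $\delta$ and all sufficiently large $L$, each of the three coefficients exceeds $1.39$.

The proofs give no practical values for these thresholds. We have not derived the experimental figures 1.03 and 1.05, and we have not ranked the criteria for a small number of equiprobable actions. Partially specified tables and the expected testing cost are also outside our results.
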